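# How Many Volatility Regimes Does a Two-Step Covariance Estimator Need for Portfolio Choice with High Frequency Data?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Xia and Yu (2016) estimate a large integrated covariance (ICV) matrix by learning $p$ portfolios from past low frequency returns and then measuring their current variances with tick data. This paper asks how much history the first step needs when each source of risk has its own volatility level. The history consists of $K$ periods of $n$ returns each, and the loading matrix is any invertible matrix. We show that the minimax efficiency loss of the two-step minimum variance portfolio is of order $p/\sqrt n$ for $K=2$, $p\log n/n$ for $K=3$ and $p/n$ for $K\ge4$, whenever these quantities are below one. Estimating the risks of all portfolios at once is harder. Up to logarithms it requires $n$ of order $p^4$, $p^2$, $p^{4/3}$ and $p$ for $K=2$, $3$, $4$ and $K\ge5$. The upper bounds are attained in polynomial time by combining realized covariance matrices into one quaternion matrix. They allow the sampling error to be much larger than the gaps between volatility levels, and they do not depend on the condition number of the ICV.

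*Some key words*: Portfolio Choice; High Frequency Data; Integrated Covariance Matrix; Identification through Heteroskedasticity.

## 1 Introduction

A minimum variance portfolio depends on the current covariance matrix, and the recent past rarely contains enough data to estimate all of its entries. Liu, Xia and Yu (2016) divide this task between two data sets. Sparse returns from a long history supply $p$ eigenvectors. Tick data from a short recent window then supply the variance of each eigenvector portfolio, through $p$ univariate quasi-maximum likelihood (QML) fits.

Such estimators are usually compared with the best estimator that has the same eigenvectors; see Ledoit and Péché (2011), Lam (2016) and Lam and Feng (2018). This comparison does not say whether the first step has found the right portfolios. Moreover, Liu, Xia and Yu work in the class $\mathcal C$ of Zheng and Li (2011), where one scalar drives all volatilities and the optimal weights never change. Recent data matter most when the sources of risk change their volatilities separately. The second step can follow such changes only if the first has isolated the individual sources. We ask how much history this takes.

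For fixed $p$ the answer is classical. Two volatility regimes identify the sources (Rigobon, 2003), and estimation is studied by Flury (1984), Pham and Cardoso (2001) and Fan, Wang and Yao (2008). For growing $p$, the guarantees for joint diagonalization that we know of are first order expansions in the noise, or lose powers of $p$ (Afsari, 2008; He and Kressner, 2022, 2024). Beltrán, Breiding and Vannieuwenhoven (2019) show that reducing the problem to two matrices can worsen its conditioning. In the related problem of independent component analysis, the polynomial time method of Auddy and Yuan (2025) uses about $p^2$ observations.

We find that the number of returns needed per period depends on the number of periods as follows.

| Past periods $K$ | 1 | 2 | 3 | 4 | $\ge5$ |
|---|---|---|---|---|---|
| Efficient minimum variance portfolio | impossible | $p^2$ | $p\log p$ | $p$ | $p$ |
| Correct risk for all portfolios (up to logarithms) | impossible | $p^4$ | $p^2$ | $p^{4/3}$ | $p$ |

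These results differ from earlier ones in three ways. First, they hold outside the range of perturbation theory. With four periods, making the sampling error $\sqrt{p/n}$ smaller than the typical gap $p^{-1/3}$ between volatility profiles would require $n\gg p^{5/3}$. We need only $n\gg p$. Second, the loadings need not be orthogonal or well conditioned, so pervasive factors are allowed. Third, the lower bounds hold even if the second step knows the true ICV.

Section 2 describes the model and the loss functions. Section 3 constructs the estimator and states the results. Section 4 concludes, and the appendix contains the proofs.

## 2 Portfolio Selection with Changing Volatilities: The Setup

Let $X_t$ be the vector of $p$ log-prices. There are $K$ past periods, labelled $0,\dots,K-1$, and a current window, labelled $*$.

**Definition 2.1** (Class $\mathcal C_K$). The process belongs to class $\mathcal C_K$ if, during period $k$,
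$$dX_t=\gamma_t\,\Lambda D_k^{1/2}\,dB_t,\qquad D_k=\mathrm{diag}(d_{1k},\dots,d_{pk}),\qquad D_0=I.$$
Here $B_t$ is a standard Brownian motion, $\gamma_t>0$ is scalar, and $\Lambda$ is an unknown invertible matrix.

Within each period the process is in class $\mathcal C$. Across periods its eigenvectors may move, but the rows of $\Lambda^{-1}$ are $p$ portfolios that remain uncorrelated. We assume the following.

**(A.i)** The Brownian motion, the levels $d_{jk}$, and the pair formed by $\gamma$ and the sampling times are mutually independent. We condition on this pair.

**(A.ii)** Each past period supplies $n$ noise-free returns. The integral of $\gamma_t^2$ over each sampling interval lies in $[1/(C_0n),\,C_0/n]$.

**(A.iii)** The vectors $(d_{j1},\dots,d_{j,K-1},d_{j*})$, $j=1,\dots,p$, are IID on a cube $[\underline d,\bar d]^K$ with $0<\underline d<\bar d$. Their density is fixed, bounded, and bounded away from zero.

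Constants $c,C$ depend only on $K$, $C_0$ and this density. The current ICV $\Sigma$ is a multiple of $\Lambda D_*\Lambda'$.

**Definition 2.2** (Class of estimators $\mathcal T$). A two-step estimator has the form
$$\widehat\Sigma^{-1}=\sum_{i=1}^p w_iw_i'/\hat v_i. \tag{1}$$
The linearly independent portfolios $w_i$ are functions of the past returns. The numbers $\hat v_i>0$ may also depend on current data, or on $\Sigma$ itself. Both steps may be randomized. The estimator is *rotation equivariant* if rotating the prices by an orthogonal matrix $O$ changes $\widehat\Sigma$ to $O\widehat\Sigma O'$ in law.

The global minimum variance (GMV) weight is $\hat w=\widehat\Sigma^{-1}\mathbf 1/\mathbf 1'\widehat\Sigma^{-1}\mathbf 1$. We use two losses,
$$\mathcal R=1-\frac{(\mathbf 1'\Sigma^{-1}\mathbf 1)^{-1}}{\hat w'\Sigma\hat w},\qquad \mathcal D=\big\|\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2}-I\big\|,$$
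where $\|\cdot\|$ is the operator norm. The first is the fraction of out-of-sample variance due to estimation error. The second tends to zero exactly when $w'\widehat\Sigma w/w'\Sigma w\to1$ uniformly over all portfolios $w$.

## 3 The New Two-Step Estimator

### 3.1 Construction of the portfolios

Let $S_k$ be the realized covariance matrix of period $k$. Suppose $K\ge2$ and $n\ge p$, and put $m=\min(K-1,3)$. Let $\mathbf i_1,\mathbf i_2,\mathbf i_3$ be the imaginary quaternion units, and identify $x\in\mathbb R^m$ with $\sum_kx_k\mathbf i_k$. A star denotes conjugate transpose, and $\mathrm{Re}$ acts on each entry. Fix a bandwidth $\eta\in(0,1]$.

**Step 1.** Put $F=O_0S_0^{-1/2}$, where $O_0$ is an independent Haar orthogonal matrix. Form
$$A=\sum_{k=1}^m\mathbf i_k\,FS_kF'.$$

**Step 2.** For each $x\in(\eta/100)\mathbb Z^m$ with $|x|\le3\|A\|+4$, compute
$$R(x)=\{(\eta-x)I+A\}^{-1},\qquad P(x)=\eta^2\,\mathrm{Re}\{R(x)^*R(x)\}.$$
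The matrix $P(x)$ is real symmetric, with $0\preceq P(x)\preceq I$. If its largest eigenvalue is at least $3/4$ and all others are at most $1/4$, call its leading unit eigenvector a *candidate*.

**Step 3.** Go through the grid in a fixed order. Keep a candidate if its inner product with each one already kept is at most $1/2$ in absolute value. Let $V$ have the first $p$ kept vectors as columns, padded with zero columns if necessary.

**Step 4.** Let $O$ be an orthogonal polar factor of $V$. The portfolios are the columns of $W=F'O$.

**Step 5.** Estimate each $v_i=w_i'\Sigma w_i$ from current tick data, for example by QML, and use (1). Write $\delta=\max_i|\hat v_i/v_i-1|$.

The following heuristic explains the construction. Without sampling error, $A$ is diagonal in a suitable real basis. Up to the scale of each period, its $j$th entry is the profile $d_j=(d_{j1},\dots,d_{jm})$. The modulus of a quaternion is its Euclidean length, so $P(x)$ selects the profiles within about $\eta$ of $x$.

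Sampling error mixes sources $j$ and $l$ with a squared weight of about $1/(1+n|d_j-d_l|^2)$. Summing over $l$ gives, in order of magnitude,
$$\rho_1=p,\qquad \rho_2=\frac p{\sqrt n},\qquad \rho_3=\frac{p\log n}n,\qquad \rho_K=\frac pn\quad(K\ge4).$$
The rate stops improving at $K=4$ because $|x|^{-2}$ is locally integrable from dimension three onward.

**Remark 3.1.** The matrix $A-xI$ is a form of the spectral localizer, which is used to find approximate joint eigenvectors by Loring (2015) and Cerjan, Loring and Vides (2022). Our proof averages a resolvent over one diagonal entry, an idea of Wegner (1981) and Aizenman and Molchanov (1993). The same critical dimension appears for disordered Dirac operators (Fradkin, 1986) and for synchronization on grids (Abbe et al., 2018).

### 3.2 The loss of the GMV portfolio

**Theorem 3.1.** *Assume (A.i)–(A.iii), $p\ge2$ and $2\le n\le e^p$.*

*(a) Let $K\ge2$, $n\ge p$ and $\eta=n^{-1/2}$. For every invertible $\Lambda$, the estimator of Section 3.1 satisfies*
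$$\mathrm E\,\mathcal R\le C\rho_K+C\,\mathrm E\min(1,\delta^2).$$

*(b) For $K\ge1$, every rotation equivariant estimator in $\mathcal T$ satisfies*
$$\sup_\Lambda\mathrm E\,\mathcal R\ge c\min(1,\rho_K).$$

**Remark 3.2.** Consider the regime $p/n\to y\in(0,1)$ with an exact second step. With four periods the loss is at most $Cy$. With three or fewer it stays above a positive constant, however small $y$ is.

**Remark 3.3.** The proof of (a) applies to any fixed nonzero vector in place of $\mathbf 1$. The proof of (b) uses the form (1) only through the fact that $\widehat\Sigma^{-1}$ lies in a $p$-dimensional linear space of symmetric matrices chosen from the history. It therefore covers every such $p$-parameter model.

### 3.3 The risks of all portfolios

The GMV portfolio tolerates a few unresolved sources, but the loss $\mathcal D$ does not. For $K\ge2$ put
$$\alpha=\max\{1,\,4/(K-1)\}.$$
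We modify the estimator as follows.

1. From each period take $L=\lceil\log^2p\rceil$ disjoint blocks of $n_1=\lceil p^\alpha\log^6p\rceil$ returns.
2. For each $a\le L$, apply Steps 1–4 to the $a$th blocks, with $\eta^2=(\log n_1)^5/n_1$. If $K\ge5$, pool in Step 3 the candidates from periods $\{1,2,3\}$ and from periods $\{1,2,4\}$, using the same $F$.
3. Align the columns of each output with those of the first output, in order and in sign. Two columns match if their correlation under $S_0$ exceeds $1/2$ in absolute value.
4. Average the aligned outputs and apply Step 5. If alignment fails or the average is singular, use the first output.

**Theorem 3.2.** *Assume (A.i)–(A.iii), let $K\ge2$, and let $p\to\infty$.*

*(a) If $n\ge p^\alpha\log^9p$ and $\delta\to0$ in probability, the averaged estimator has $\mathcal D\to0$ in probability for every sequence of invertible $\Lambda$.*

*(b) If $n=O(p^\alpha)$, no estimator in $\mathcal T$ has $\mathcal D\to0$ in probability uniformly in $\Lambda$.*

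## 4 Conclusions

Two volatility regimes identify the portfolios that a two-step estimator needs, but they do so at a high cost in data. Four regimes are needed for an efficient GMV portfolio as soon as $n/p\to\infty$. Five are needed to assess all portfolios from a history of nearly linear length.

The results assume a constant loading matrix and independent volatility levels. We take the univariate error $\delta$ as given and do not analyze QML. The constants have not been optimized, the method has not been tested on market data, and a logarithmic gap remains in Theorem 3.2.

## 5 Appendix

Sections 5.1–5.4 prove the upper bounds. Section 5.5 proves the lower bounds and can be read independently.

### 5.1 Notation and deterministic identities

Because of $O_0$, the law of $\Lambda'W$ given the levels does not depend on $\Lambda$. We may therefore take $\Lambda$ scalar with $\mathrm ES_0=I$, provided that we replace $\mathbf 1$ by an arbitrary vector $b\neq0$. The matrix $O_0$ affects only the arbitrary choices in Steps 2–4. Our bounds hold for all such choices, so we compute with $F=S_0^{-1/2}$.

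Now $S_k=Y_k'Y_k$, where column $j$ of $Y_k$ is $\sqrt{d_{jk}}\,z_{jk}$. The $z_{jk}\sim N(0,\Gamma_k)$ are independent, and $\Gamma_k$ is an $n\times n$ diagonal matrix with entries of order $1/n$. Until Section 5.5, $d_j$ denotes the $m$ levels in use.

For $0<s\le1$, let $\epsilon(s)$ equal $s$, $s^2\log(e/s)$ or $s^2$ according as $m=1$, $2$ or $3$. Put $\rho=p\,\epsilon(n^{-1/2})$, which has the order of $\rho_K$. Then
$$\epsilon(s)\le s,\qquad p\,\epsilon(s)\le\rho\,ns^2\quad\text{for } s\ge n^{-1/2}. \tag{2}$$
Since $\mathcal R\le1$, we may assume that $\rho$ is below a small constant. Then $n$ is large and $p/n$ is small. Write $\ell=\log n$. A quantity is *negligible* if it is $O(n^{-a})$ for every $a$, and an event is negligible if its probability is.

We use two standard Gaussian bounds.

- Given the levels, for $u\le n$, the matrix $S_k$ is within $C\sqrt{(p+u)/n}$ of its mean with probability at least $1-2e^{-u}$ (Vershynin, 2018, Chapter 4).
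- A nonnegative quadratic form in standard Gaussians with eigenvalues $\lambda_i$ is at most $2\sum\lambda_i+3u\max\lambda_i$ with probability at least $1-e^{-u}$ (Laurent and Massart, 2000).

By the first bound, the event
$$\mathcal A=\{I/2\preceq S_0\preceq2I,\ \max_k\|S_k\|\le C_1\}$$
has negligible complement. On $\mathcal A$ the grid lies in a fixed ball $|x|\le C_2$, which contains $O(\eta^{-m})$ lattice points.

Fix $x$ in this ball and $s>0$. Let $R=\{(s-x)I+A\}^{-1}$. Since $A-xI$ is anti-Hermitian, $R$ is normal and $R+R^*=2sR^*R$. If $\sigma_i$ are the singular values of $A-xI$, define
$$N=N(s)=s^2\,\mathrm{tr}\,R^*R=\sum_i\frac{s^2}{s^2+\sigma_i^2}.$$
Also define
$$Z=(s-x)S_0+\sum_{k=1}^m\mathbf i_kS_k,\qquad G=Z^{-1}=S_0^{-1/2}RS_0^{-1/2},\qquad M=s^2G^*S_0G.$$
At $s=\eta$ we have $P(x)=S_0^{1/2}(\mathrm{Re}\,M)S_0^{1/2}$. On $\mathcal A$ we have $\|M\|\le2$ and $N/2\le\mathrm{tr}\,M\le2N$.

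A superscript $(j)$ denotes the same object computed without source $j$. Put $H=G^{(j)}$, padded with zeros when needed, and
$$\beta_k=Y_k^{(j)\prime}z_{jk},\quad r_k=|z_{jk}|^2,\quad g_{kk'}=\beta_k'H\beta_{k'},\quad a_0=s-x,\quad a_k=\mathbf i_k\sqrt{d_{jk}}.$$
The off-diagonal part of column $j$ of $Z$ is $\chi=\sum_{k=0}^m\beta_ka_k$. The Schur complement $\Phi_j=G_{jj}^{-1}$ equals
$$\Phi_j=(s-x)r_0+\sum_{k=1}^m\mathbf i_kd_{jk}r_k-\sum_{k,k'=0}^ma_k\,g_{kk'}\,a_{k'}. \tag{3}$$
Finally set
$$h_j=\frac{s^2}{|\Phi_j|^2},\qquad q_j=\frac{\mathrm{Re}\,\Phi_j}s,\qquad \zeta_j=\sum_{k=0}^m\big(|H\beta_k|^2+|H^*\beta_k|^2\big),\qquad \xi_j=\sum_{k=0}^m|M^{(j)}\beta_k|^2 .$$
None of $S_0,r_k,g_{kk'},\zeta_j,\xi_j$ depends on $d_j$.

**Lemma 5.1.** *Let $\phi=e_j-H\chi$. For every $s>0$,*
$$q_j=\phi^*S_0\phi,\qquad M_{jj}=h_jq_j,\qquad h_jq_j^2\le1,\qquad |N-N^{(j)}|\le1 .$$
*On $\mathcal A$, for $s\le1$, we have $1/2\le q_j\le C(1+\zeta_j)$ and*
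$$\sum_{l\ne j}|M_{lj}|^2\le Ch_j(s^2\zeta_j+s^{-2}\xi_j)+C\zeta_jM_{jj}^2. \tag{4}$$

*Proof.* Let $\tilde\phi=e_j-H^*\bar\chi$. Block inversion gives
$$G=H+\phi\,\Phi_j^{-1}\tilde\phi^*,\qquad \Phi_j=\phi^*Z\phi=\tilde\phi^*Z\tilde\phi. \tag{5}$$
Since $Z+Z^*=2sS_0$, it follows that $q_j=\phi^*S_0\phi=\tilde\phi^*S_0\tilde\phi$. The identity $Ge_j=\phi\Phi_j^{-1}$ gives $M_{jj}=h_jq_j$. Also $h_jq_j^2=(\mathrm{Re}\,\Phi_j)^2/|\Phi_j|^2\le1$.

We have $N=s\,\mathrm{Re}\,\mathrm{tr}(S_0G)$. So (5) and the Cauchy–Schwarz inequality give $|N-N^{(j)}|\le sq_j/|\Phi_j|\le1$.

Applying (5) to $G^*$ in $Me_j=s^2G^*S_0\phi\,\Phi_j^{-1}$ gives
$$Me_j=(s^2H^*\beta_0-M^{(j)}\chi)\,\Phi_j^{-1}+\tilde\phi\,M_{jj}.$$
The remaining claims follow because the $a_k$ are bounded. ∎

The next lemma uses a topological argument in the spirit of Wood (1985).

**Lemma 5.2.** *Let $s=\eta$. For each $j$ there is a grid point at which $h_jq_j^2\ge0.99$.*

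*Proof.* Let $e$ be the unit vector along $S_0^{-1/2}e_j$, and let $g(x)=e'R(x)e$. This is a positive multiple of $\Phi_j^{-1}$.

First, $\mathrm{Im}\,g(x)\in\mathbb R^m$. This is clear for $m=1$ and $m=3$. For $m=2$ it follows from $\mathbf i_3R\,\mathbf i_3^{-1}=R^*$, which gives $\mathbf i_3g\,\mathbf i_3^{-1}=\bar g$.

On the sphere $|x|=3\|A\|+3$, a Neumann series gives $|g(x)+x^{-1}|\le1/(2|x|)$. Since $-x^{-1}=x/|x|^2$, the field $\mathrm{Im}\,g$ points outward there. By Brouwer's theorem it vanishes at an interior point $x_0$.

Let $x$ be the nearest grid point, so that $|x-x_0|\le\eta/100$. We have $\mathrm{Re}\,g=\eta|Re|^2=\eta|R^*e|^2$, where $Re$ is the matrix $R$ applied to $e$. The resolvent identity therefore gives
$$|g(x)-g(x_0)|\le0.01\{\mathrm{Re}\,g(x)\cdot g(x_0)\}^{1/2}.$$
Hence $|\mathrm{Im}\,g(x)|\le0.02\,\mathrm{Re}\,g(x)$, which proves the claim. ∎

### 5.2 Averaging over the volatility levels

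The lemmas of this subsection hold for every $p\ge1$ with $\rho$ small, so they also apply after sources are deleted.

For a small constant $\theta$, let $\mathcal G_j$ be the event that $\mathcal A^{(j)}$ holds, $I/2\preceq S_0\preceq2I$, all $r_k\ge\mathrm{tr}\,\Gamma_k/2$, and all $|g_{kk'}|\le\theta$. This event does not depend on $d_j$. Let $\mathrm E_j$ denote integration over $d_j$ alone. Define
$$\psi(s)=\frac1n\sum_{i\ge0}\frac{N(2^is)}{2^is}.$$
Then
$$|\psi-\psi^{(j)}|\le\frac2{ns},\qquad \psi(s)\le3\psi(2s),\qquad \sum_i(s^2+\sigma_i^2)^{-1/2}\le4n\psi(s). \tag{6}$$
The first bound follows from Lemma 5.1, and the second from the monotonicity of $N$. For the third, keep for each singular value $\sigma$ only the term whose scale lies between $(s^2+\sigma^2)^{1/2}$ and twice that number.

**Lemma 5.3.** *Let $n^{-1/2}\le s\le1$.*

*(a) On $\mathcal G_j$, we have $\mathrm E_jh_j\le C\epsilon(s)$ and $\mathrm E_jh_j^2\le Cs^m$.*

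*(b) Conditionally on the other sources, on $\mathcal A^{(j)}$,*
$$\mathrm E\,\zeta_j^a\le C\{N^{(j)}/(ns^2)\}^a\quad(a=1,\dots,5),\qquad \mathrm E\,\xi_j\le C\|M^{(j)}\|_F^2/n.$$

*(c) There is a constant $t_0>0$ such that $\{\psi^{(j)}\le2t_0\}\setminus\mathcal G_j$ is negligible.*

*Proof.* (a) Regard (3) as a function of $d_j$. Its last sum has Lipschitz constant at most $C\theta$. For small $\theta$ this gives
$$|\Phi_j(d)-\Phi_j(\tilde d)|\ge c|d-\tilde d|. \tag{7}$$
The set $\{d:|\Phi_j(d)|\le r\}$ thus has diameter at most $Cr$ and probability at most $Cr^m$. So the probability that $h_j>u$ is at most $C\min(1,s^mu^{-m/2})$. Also $h_j\le q_j^{-2}\le4$. Integrate this tail bound against $du$ and against $2u\,du$, using $m\le3$.

(b) The $\beta_k$ are conditionally centered Gaussian with covariance at most $CI/n$. Also $\|H\|_F^2\le4N^{(j)}/s^2$. The bounds follow from the moments of Gaussian quadratic forms.

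(c) Put $\tilde\beta_k=(S_0^{(j)})^{-1/2}\beta_k$. Since $R^{(j)}$ is normal,
$$|g_{kk'}|\le\max_k\tilde\beta_k'\,(R^{(j)*}R^{(j)})^{1/2}\,\tilde\beta_k .$$
On $\mathcal A^{(j)}$, each form on the right has conditional mean at most $C\psi^{(j)}$, by (6). Its largest eigenvalue as a form in standard Gaussians is at most $C/(ns)$. Outside a negligible event it is therefore at most $C(\psi^{(j)}+\ell^2n^{-1/2})$. This is below $\theta$ if $t_0$ is small. The other conditions in $\mathcal G_j$ fail with negligible probability. ∎

**Lemma 5.4.** *Let $n^{-1/2}\le\eta\le1$. Outside a negligible event, every $\mathcal G_j$ holds at $s=\eta$, and $N(\eta)\le C\{p\,\epsilon(\eta)+\ell^2\}$.*

*Proof.* Fix $s=2^i\eta\le1$. Put $\nu=2n^{-1/2}$ and $\pi(r,t)=\mathrm E[N;\ N\ge r,\ \psi\le t]$. On $\mathcal A$ we have $N\le2\sum_jM_{jj}$ and $M_{jj}\le\min\{2,\,Ch_j(1+\zeta_j)\}$. Let $r\ge3$ and $t\le3t_0/2$. Lemmas 5.1 and 5.3 and the bounds (2) and (6) give, up to negligible terms,
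$$\begin{aligned}
\pi(r,t)&\le C\sum_j\mathrm E\big[h_j(1+\zeta_j);\ \mathcal G_j,\ N^{(j)}\ge r-1,\ \psi^{(j)}\le t+\nu\big]\\
&\le C\epsilon(s)\sum_j\mathrm E\Big[1+\frac{N^{(j)}}{ns^2};\ N^{(j)}\ge r-1,\ \psi^{(j)}\le t+\nu\Big]\\
&\le C\Big\{\frac{p\,\epsilon(s)}{r-2}+\rho\Big\}\,\pi(r-2,\,t+2\nu).
\end{aligned}$$
The coefficient is at most $1/2$ once $r-2$ exceeds a large multiple of $p\,\epsilon(s)$. Start from $t=t_0$ and iterate $\lceil\ell^2\rceil$ times. This is allowed because $\nu\ell^2$ is small. Since $\pi\le p$, we conclude that outside a negligible event, at every scale $s=2^i\eta\le1$,
$$\psi(s)\le t_0\quad\Longrightarrow\quad N(s)\le C\{p\,\epsilon(s)+\ell^2\}. \tag{8}$$

Now use downward induction on the scale. Suppose that the conclusion of (8) holds at all scales in $[2s,1]$. At scales above one use $N\le p$. Then (2) and (6) give
$$\psi(s)\le3\psi(2s)\le C(\rho+\ell^2n^{-1/2})\le t_0 .$$
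So the conclusion holds at $s$. At the last step we obtain $\psi(\eta)\le t_0$, and Lemma 5.3(c) applies. ∎

Write $\mathrm{off}(M)$ for $M$ with its diagonal set to zero.

**Lemma 5.5.** *At $s=\eta=n^{-1/2}$,*
$$\mathrm EN^a\le C\rho\quad(a=1,\dots,5),\qquad \mathrm E[\|M\|_F^2;\mathcal A]\le Cp\eta^m,\qquad \mathrm E[\|\mathrm{off}(M)\|_F^2;\mathcal A]\le Cp\eta^m\rho .$$

*Proof.* The variables involved are polynomially bounded, and the right sides are at least $cn^{-3}$. We may therefore ignore negligible events. By Lemmas 5.1, 5.3 and 5.4,
$$\mathrm EN^a\le C\sum_j\mathrm E\big[h_j(1+\zeta_j)(N^{(j)}+1)^{a-1};\ \mathcal G_j\big]\le C\rho\,\mathrm E(N+2)^a.$$
Since $\rho$ is small, this proves the first bound. The same bound holds for $N^{(j)}$.

Let $f_p=\mathrm E[\|M\|_F^2;\mathcal A]$ in dimension $p$. The diagonal contributes at most
$$C\sum_j\mathrm E[h_j^2(1+\zeta_j)^2;\ \mathcal G_j]\le Cp\eta^m.$$
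By (4), the off-diagonal entries contribute at most
$$Cp\,\epsilon(\eta)(\eta^2\rho+f_{p-1})+Cp\eta^m\rho\ \le\ C\rho\,(f_{p-1}+p\eta^m).$$
Thus $f_p\le f_{p-1}/2+Cp\eta^m$, with $f_0=0$. Induction on $p$ proves the second bound, and the last display then gives the third. ∎

### 5.3 Proof of Theorem 3.1(a)

Let $\mathcal A'=\mathcal A\cap\{\|S_0-I\|\le C\sqrt{p/n}\}$. Since $n\le e^p$, its complement has probability at most $C/n\le C\rho$. All expectations in this proof are restricted to $\mathcal A'$.

*The candidates are accurate.* Put $\omega(x)=\|\mathrm{off}(P(x))\|_F$ and $\Omega=\sum_x\omega(x)^2$, summed over the grid. We have
$$\omega(x)\le\|\mathrm{off}(M)\|_F+C\sqrt{p/n}\,\|M\|_F .$$
Lemma 5.5 therefore gives $\mathrm E\,\Omega\le Cp\rho$.

A candidate $v$ at $x$ satisfies
$$1-\max_jv_j^2\le16\,\omega(x)^2. \tag{9}$$
This is trivial if $\omega>1/4$. Otherwise Weyl's inequality shows that all diagonal entries of $P$ except the largest are at most $1/2$. Then (9) follows from $(\lambda-P_{ll})v_l=(\mathrm{off}(P)v)_l$, where $\lambda\ge3/4$ is the leading eigenvalue.

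*Few sources are missed.* Call $j$ *missed* if no candidate has $v_j^2\ge1/2$, and let $\mu$ be the number of missed sources. Consider the grid point of Lemma 5.2. Suppose that $\zeta_j+N^{(j)}$ is below a small constant there. Lemma 5.1 then gives $q_j\le1.01$, $M_{jj}\ge0.98$, $P_{jj}\ge0.9$ and $\mathrm{tr}\,P\le1.1$. So the second eigenvalue of $P$ is at most $0.2$, and there is a candidate with $v_j^2\ge7/8$.

A missed source thus has $h_j(1+\zeta_j)^2\ge c$ and $\zeta_j+N^{(j)}\ge c$ at some grid point. Hence
$$\mu\le C\sum_x\sum_jh_j^2(1+\zeta_j)^4(\zeta_j+N^{(j)}).$$
Use $\mu\le p$ on the negligible event where some $\mathcal G_j$ fails. Lemmas 5.3 and 5.5 then give
$$\mathrm E\,\mu\le C\eta^{-m}\cdot p\eta^m\rho=Cp\rho.$$

*The selection succeeds.* Call a candidate *clean with label $j$* if $v_j^2\ge0.99$, and *dirty* if it has no label. By (9), the number $D$ of dirty candidates is at most $1600\,\Omega$. Kept clean candidates have distinct labels.

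If no kept clean candidate has label $j$, one of three cases occurs.

- The source $j$ is missed.
- A dirty candidate has $v_j^2\ge1/2$.
- A clean candidate with label $j$ was rejected because of a kept vector. That vector has $j$th coordinate above $1/3$ in absolute value, and so it is dirty.

These cases account for at most $\mu+2D+9D$ labels. At most $p+D$ vectors are kept, so truncation to $p$ columns loses at most $D$ more. By (9), some signed permutation matrix $J$ therefore satisfies $\|V-J\|_F^2\le C(\Omega+\mu)$.

A polar factor is a nearest orthogonal matrix, so $\|O-J\|_F\le2\|V-J\|_F$. Since $W=S_0^{-1/2}O$, we obtain
$$\mathrm E\|W-J\|_F^2\le Cp\rho. \tag{10}$$

*The portfolio is efficient.* By scaling, take $\Sigma=D_*$. Let $Q=\sum_iw_iw_i'/v_i$. The singular values of $W$ are bounded above and below. Hence $\|Q\|\le C$ and $\|Q-\Sigma^{-1}\|_F\le C\|W-J\|_F$.

The model, the event $\mathcal A'$ and the randomized procedure are invariant under signed permutations of the coordinates. The matrix $\mathrm E(Q-\Sigma^{-1})^2$ is therefore a multiple of $I$. By (10), the multiple is at most $C\rho$.

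If $\delta\le1/2$, then $-2\delta Q\preceq\widehat\Sigma^{-1}-Q\preceq2\delta Q$. Finally,
$$\mathcal R=\min_t\frac{|\Sigma^{1/2}(t\widehat\Sigma^{-1}-\Sigma^{-1})b|^2}{b'\Sigma^{-1}b}. \tag{11}$$
Taking $t=1$ when $\delta\le1/2$, and using $\mathcal R\le1$ otherwise, completes the proof. ∎

### 5.4 Proof of Theorem 3.2(a)

Consider one block and write $n$ for $n_1$. Then $n\eta^2=\ell^5$, the order of $\eta^2$ is $p^{-\alpha}/\log p$, and $p\,\epsilon(\eta)\to0$. A *group* is a set of $m$ periods used to form $A$. There are two groups if $K\ge5$, and one otherwise.

*The profiles are separated.* For a given group put $k_{jl}=\eta^2/(\eta^2+|d_j-d_l|^2)$. Given $d_j$, the sum $\sum_{l\ne j}k_{jl}$ has independent terms in $[0,1]$ and mean $o(1)$. By Chernoff's bound, outside a negligible event,
$$\max_j\sum_{l\ne j}k_{jl}\le\ell^2. \tag{12}$$

Let $\bar\eta=\eta\log\log p$. Call $j$ *isolated* in a group if no other profile lies within $\bar\eta$ of $d_j$. With probability tending to one, every source is isolated in some group. For $K\le4$ the failure probability is at most $Cp^2\bar\eta^m\to0$. For $K\ge5$ it is at most
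$$C(p^2\bar\eta^4+p^3\bar\eta^6)\to0.$$
The two terms correspond to the same neighbor in both groups and to two different neighbors. This event involves only the levels, so it is common to all blocks.

*Resolvent bounds.* The following statements hold for all sources, grid points and blocks outside one negligible event. Lemma 5.4 gives $N\le C\ell^2$, and hence $\sum_lh_l\le C\ell^2$. The two Gaussian bounds of Section 5.1 give
$$\zeta_l+\eta^{-2}\xi_l+\|S_0-I\|^2\le C\ell^{-3}.$$
Thus $q_l=1+o(1)$. By (4) and $M_{ll}^2\le h_l$,
$$\sum_{i\ne l}|M_{il}|^2\le C\ell^{-3}h_l,\qquad \|P-\mathrm{diag}(M)\|=o(1). \tag{13}$$

We next compare the Schur complements of different sources. Put $t_k=\mathrm{tr}(G\,Y_k'\Gamma_kY_k)$. Given the other sources, the mean of $g_{kk'}$ is zero for $k\ne k'$. For $k=k'$ it is $\mathrm{tr}(H\,Y_k'\Gamma_kY_k)$, which by (5) differs from $t_k$ by at most $C/(n\eta)$.

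By the Hanson–Wright inequality, $g_{kk'}$ is within $C\ell^2\|H\|_F/n\le C\ell^3/(n\eta)$ of its conditional mean. Also $|r_k-\mathrm{tr}\,\Gamma_k|\le C\ell/\sqrt n$. All these errors are $o(\eta)$.

Substitution in (3) gives $\Phi_j=\Psi(d_j)+o(\eta)$, with the same function $\Psi$ for all $j$. Since $|t_k|\le\theta+o(1)$, this function satisfies (7). If $M_{jj}\ge1/2$, then $|\Phi_j|\le2\eta$. We always have $|\Phi_l|\ge\eta/2$. It follows that
$$M_{jj}\ge1/2\quad\Longrightarrow\quad h_l\le Ck_{jl}\ \text{ for all }l\ne j. \tag{14}$$

*Every source is recovered.* Consider a grid point that yields a candidate $v$. By (13), exactly one index $j$ has $M_{jj}\ge3/4-o(1)$, and all others have $M_{ll}\le1/4+o(1)$. Call $j$ the label of $v$.

The vector $w=S_0^{-1/2}v$ solves $(\mathrm{Re}\,M)S_0w=\lambda w$ with $\lambda\ge3/4$. For $l\ne j$, its coordinates therefore satisfy
$$(\lambda-M_{ll})w_l=M_{ll}\{(S_0-I)w\}_l+\{\mathrm{off}(\mathrm{Re}\,M)S_0w\}_l .$$
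By (13) and (14),
$$w_l^2\le C\ell^{-3}k_{jl}. \tag{15}$$

Conversely, suppose that $j$ is isolated. At the grid point of Lemma 5.2 we have $M_{jj}\ge0.98$, and (14) shows that all other $M_{ll}$ are $o(1)$. This point yields a candidate with label $j$. By (12) and (15), Step 3 keeps exactly one candidate for each label.

Order and sign the columns of $V$ by their labels. By (12) and (15) again, every row and every column of $S_0^{-1/2}V-I$ has length $o(1)$. With $f=S_0^{-1/2}e_j$, this gives
$$|Ve_j-f|+|V'f-e_j|=o(1).$$
Write $V=OT$ with $T\succeq0$. Then $(I+T)(e_j-O'f)=O'(Ve_j-f)-(V'f-e_j)$, so $|Oe_j-f|=o(1)$. Hence every column of $W-I$ has length $o(1)$, and $\|W\|\le2$.

*Averaging controls the operator norm.* Let $W_a$ be the output of block $a$, normalized as in Section 5.1. Suppose that $\|W_a\|\le2$ and that some signed permutation $J$ makes every column of $W_aJ-I$ shorter than $1/10$. Such a $J$ is unique, and we put $T_a=W_aJ$. Otherwise put $T_a=I$.

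With probability tending to one, alignment succeeds. The average is then proportional to $L^{-1}\sum_a\lambda_aT_a$, up to one signed permutation of the columns. The $\lambda_a\in[c,C]$ are nonrandom and undo the normalization of the blocks.

Given the levels, the $T_a$ are independent, and their laws are invariant under conjugation by diagonal sign matrices. Their conditional means are therefore diagonal, with entries in $[0.9,1.1]$. By the matrix Hoeffding inequality (Tropp, 2012), the average deviates from its conditional mean by more than $t$ in operator norm with probability at most $2p\,e^{-cLt^2}$.

So the average is within $o_P(1)$ of a diagonal matrix with entries in $[c,C]$. The matrix $Q$ is unchanged by rescaling the portfolios, and hence $\|Q-\Sigma^{-1}\|=o_P(1)$. The second step adds $O(\delta)$. ∎

### 5.5 The lower bounds

Let $\Lambda$ be Haar orthogonal with columns $u_j$, and take $\Sigma=\Lambda D_*\Lambda'$. Now $d_j$ contains all $K-1$ past levels. The Fisher information in the history for rotating the pair $(u_j,u_l)$ is
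$$I_{jl}=n\sum_{k=1}^{K-1}\frac{(d_{jk}-d_{lk})^2}{d_{jk}d_{lk}} .$$
The next lemma uses integration by parts, as in the van Trees inequality and the argument of Mermin and Wagner (1966).

**Lemma 5.6.** *Let $\mathcal V$ be a linear space of symmetric matrices, of dimension at most $p$, chosen from the history. Then*
$$\mathrm E\,\mathrm{dist}_F^2(\Sigma^{-1},\mathcal V)\ge cp\min(1,\rho_K).$$

*Proof.* Let $\Pi$ be the orthogonal projection onto $\mathcal V$. Put
$$U_j=u_ju_j',\qquad U_{jl}=u_ju_l'+u_lu_j',\qquad \Delta_j=\|U_j-\Pi U_j\|_F^2,\qquad \Delta=\sum_j\Delta_j.$$
Given $\Lambda$, the past levels and $\mathcal V$, the variables $1/d_{j*}$ are independent with variances at least $c$. The expected squared distance is therefore at least $c\,\mathrm E\Delta$.

The matrices $U_j$ and $U_{jl}/\sqrt2$, $j<l$, form an orthonormal basis of the symmetric matrices. Since $\mathrm{tr}\,\Pi\le p$,
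$$\sum_{j<l}\|\Pi U_{jl}\|_F^2\le2\Delta. \tag{16}$$

Condition on the past levels. Under rotation of $(u_j,u_l)$, the derivatives of $U_j-U_l$ and $U_{jl}$ are $2U_{jl}$ and $-2(U_j-U_l)$. Let $f=\langle U_j-U_l,\Pi U_{jl}\rangle$, and let $s_{jl}$ be the score of the history for this rotation. By Haar invariance, the mean of $f$ has derivative zero. This gives
$$2\,\mathrm E\|\Pi(U_j-U_l)\|_F^2=2\,\mathrm E\|\Pi U_{jl}\|_F^2+\mathrm E(fs_{jl}).$$
The left side is at least $4-4\,\mathrm E(\Delta_j+\Delta_l)$. The last term is at most $(2I_{jl}\,\mathrm E\|\Pi U_{jl}\|_F^2)^{1/2}$.

Define the weights
$$\kappa_{jl}=\frac1{1+I_{jl}},\qquad \kappa_j=\sum_{l\ne j}\kappa_{jl},\qquad c_{jl}=\frac{\kappa_{jl}}{1+\kappa_j+\kappa_l},\qquad \Xi=\sum_{j<l}c_{jl}.$$
They satisfy $\sum_{l\neq j}c_{jl}\le1$ and $c_{jl}^2I_{jl}\le c_{jl}$. Sum the identities with these weights and use (16) and the Cauchy–Schwarz inequality. We obtain
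$$4\Xi-4\,\mathrm E\Delta\le4\,\mathrm E\Delta+2\sqrt{\Xi\,\mathrm E\Delta}\le5\,\mathrm E\Delta+\Xi .$$
Thus $\mathrm E\Delta\ge\Xi/3$, given the levels.

It remains to average over the levels. By (A.iii) and integration in polar coordinates, $\mathrm E(\kappa_{jl}\mid d_j)$ has exact order $\rho_K/p$, uniformly in $d_j$. Jensen's inequality given $d_j$ and $d_l$ then yields
$$\mathrm E\,c_{jl}\ge\frac{c\rho_K/p}{3+C\rho_K}.$$
Summing over pairs proves the lemma. ∎

**Proof of Theorem 3.1(b).** Put $B=\Lambda'\Sigma\widehat\Sigma^{-1}\Lambda$. By equivariance, $B$ is independent of $\Lambda$. We may therefore replace the direction of $\Lambda'\mathbf 1$ by that of an independent standard Gaussian vector $g$. By (11),
$$\mathcal R\ge c\,\frac{f(g)}{|Bg|^2|g|^2},\qquad f(g)=|Bg|^2|g|^2-(g'Bg)^2 .$$

The polynomial $f$ is unchanged when $B$ is replaced by its traceless part $B_0$. Gaussian moments give
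$$\mathrm E_gf\ge p\|B_0\|_F^2,\qquad \mathrm E_g|Bg|^2|g|^2=(p+2)\|B\|_F^2.$$
Since $f$ is a nonnegative quartic, hypercontractivity and Hölder's inequality give $(\mathrm E_g\sqrt f)^2\ge c\,\mathrm E_gf$. By the Cauchy–Schwarz inequality,
$$\mathrm E_g\frac{f(g)}{|Bg|^2|g|^2}\ \ge\ c\,\frac{\|B_0\|_F^2}{\|B\|_F^2}\ =\ \frac cp\min_t\|tB-I\|_F^2 .$$
The last minimum is at least $c\,\mathrm{dist}_F^2(\Sigma^{-1},\mathcal V)$, where $\mathcal V=\mathrm{span}\{w_iw_i'\}$. Apply Lemma 5.6. ∎

**Proof of Theorem 3.2(b).** We have $\mathrm{dist}_F^2(\Sigma^{-1},\mathcal V)\le Cp\min(1,\mathcal D^2)$. Lemma 5.6 thus rules out consistency when $n=O(p)$, which settles $K\ge5$. It also rules out consistency for every $n$ when $K=1$.

Let $2\le K\le4$. Partition the cube of past levels into $O(n^{(K-1)/2})=O(p^2)$ cells, so that $I_{jl}\le1$ for two profiles in the same cell. A collision is least likely when the cells have equal probabilities. Hence some pair $(j,l)$ has $I_{jl}\le1$ with probability at least $c$.

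On that event, let $\tilde\Lambda$ be $\Lambda$ with the first such pair rotated by $\pi/4$. Given the past levels, $\tilde\Lambda$ is also Haar. The laws of the history under $\Lambda$ and $\tilde\Lambda$ have Kullback–Leibler divergence $I_{jl}/4$, and so their total variation distance is below $1/2$.

Fix a small $\varepsilon>0$. Say that $W$ *fits* $\Sigma$ if $\|\Sigma^{1/2}WTW'\Sigma^{1/2}-I\|\le\varepsilon$ for some diagonal $T$. Say that $W$ *serves* $\Lambda$ if it fits $\Lambda D_*\Lambda'$ with probability at least $1-\varepsilon$ over $D_*$, given the past levels.

Suppose that the estimator is uniformly consistent. Then its $W$ serves the true loading matrix with probability tending to one. For large $p$ we can therefore fix past levels with a close pair, and a matrix $\Lambda$, such that the failure probabilities under $\Lambda$ and $\tilde\Lambda$ sum to less than $1/2$. By the total variation bound, some single $W$ serves both.

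By (A.iii), this $W$ fits three matrices whose levels $(d_{j*},d_{l*})$ are within $C\sqrt\varepsilon$ of the following values:

- $\Sigma_0$, with loadings $\Lambda$ and levels $(\underline d,\underline d)$;
- $\Sigma_1$, with loadings $\Lambda$ and levels $(\underline d,\bar d)$;
- $\Sigma_2$, with loadings $\tilde\Lambda$ and levels $(\underline d,\bar d)$.

For diagonal $T_0,T_1,T_2$, the product $(WT_1W')(WT_0W')^{-1}(WT_2W')$ is symmetric. So $\Sigma_1^{-1}\Sigma_0\Sigma_2^{-1}$ is within $C\varepsilon$ of its transpose.

The plane spanned by $u_j$ and $u_l$ is invariant under all three matrices. On that plane, the difference between this product and its transpose has norm
$$\tfrac12\,\underline d\,(1/\underline d-1/\bar d)^2+O(\sqrt\varepsilon).$$
This is a contradiction for small $\varepsilon$. ∎

## References

Abbe, E., Massoulié, L., Montanari, A., Sly, A. and Srivastava, N. (2018). Group synchronization on grids. *Mathematical Statistics and Learning* 1.

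Afsari, B. (2008). Sensitivity analysis for the problem of matrix joint diagonalization. *SIAM J. Matrix Anal. Appl.* 30.

Aizenman, M. and Molchanov, S. (1993). Localization at large disorder and at extreme energies: an elementary derivation. *Comm. Math. Phys.* 157.

Auddy, A. and Yuan, M. (2025). Large-dimensional independent component analysis: statistical optimality and computational tractability. *Ann. Statist.* 53.

Beltrán, C., Breiding, P. and Vannieuwenhoven, N. (2019). Pencil-based algorithms for tensor rank decomposition are not stable. *SIAM J. Matrix Anal. Appl.* 40.

Cerjan, A., Loring, T. and Vides, F. (2022). Quadratic pseudospectrum for identifying localized states. arXiv:2204.10450.

Fan, J., Wang, M. and Yao, Q. (2008). Modelling multivariate volatilities via conditionally uncorrelated components. *J. R. Statist. Soc. B* 70.

Flury, B. (1984). Common principal components in $k$ groups. *J. Amer. Statist. Assoc.* 79.

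Fradkin, E. (1986). Critical behavior of disordered degenerate semiconductors, II. *Phys. Rev. B* 33.

He, H. and Kressner, D. (2022). Randomized joint diagonalization of symmetric matrices. arXiv:2212.07248.

He, H. and Kressner, D. (2024). A randomized algorithm for simultaneously diagonalizing symmetric matrices by congruence. arXiv:2402.16557.

Lam, C. (2016). Nonparametric eigenvalue-regularized precision or covariance matrix estimator. *Ann. Statist.* 44.

Lam, C. and Feng, P. (2018). A nonparametric eigenvalue-regularized integrated covariance matrix estimator for asset return data. *J. Econometrics* 206.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

Ledoit, O. and Péché, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151.

Liu, C., Xia, N. and Yu, J. (2016). Shrinkage estimation of covariance matrix for portfolio choice with high frequency data. arXiv:1611.06753.

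Loring, T. (2015). K-theory and pseudospectra for topological insulators. *Ann. Physics* 356.

Mermin, N. D. and Wagner, H. (1966). Absence of ferromagnetism or antiferromagnetism in one- or two-dimensional isotropic Heisenberg models. *Phys. Rev. Lett.* 17.

Pham, D.-T. and Cardoso, J.-F. (2001). Blind separation of instantaneous mixtures of nonstationary sources. *IEEE Trans. Signal Process.* 49.

Rigobon, R. (2003). Identification through heteroskedasticity. *Rev. Econ. Statist.* 85.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wegner, F. (1981). Bounds on the density of states in disordered systems. *Z. Phys. B* 44.

Wood, R. M. W. (1985). Quaternionic eigenvalues. *Bull. London Math. Soc.* 17.

Zheng, X. and Li, Y. (2011). On the estimation of integrated covariance matrices of high dimensional diffusion processes. *Ann. Statist.* 39.
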